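\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bias}{\operatorname{err}_{\mathrm{bias}}}
\newcommand{\rag}{\mathrm{rag}}

\title{Retrieval-Augmented Generation at Every Depth:\\ Sharp Risk Bounds and the Exact Error Ceiling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Retrieval-augmented generation (RAG) can be modeled as in-context linear regression in which some demonstrations lie near the query. For one layer of linear self-attention with $m$ ordinary and $n$ retrieved examples, \citet{guo} bounded the excess risk by $O(1/m+(n/(m+n))^2)$ in fixed dimension, and interpreted the second term as an error ceiling. We determine the best risk of linear self-attention at every depth $L$, over all widths, numbers of heads and weights. It has order
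\[
\frac1{m+n}+\Big(\frac n{m+n}\Big)^{3^L-1},
\]
and for $L\ge2$ we identify it up to a factor $1+O((m+n)^{-1/2})$. The ceiling is positive at every depth and has a closed form in Laguerre polynomials. When retrieved labels are not too noisy, the optimal number of retrieved examples has order $m^{1-1/(3^L-2)}$. Our main theorem allows anisotropic data and non-uniform noise, and gives matching upper and lower bounds in the regimes where earlier bounds diverge.
\end{abstract}

\section{Introduction}

Retrieval-augmented generation (RAG) supplies a language model with material selected for the query at hand \citep{lewis}. Retrieved examples are more relevant than random demonstrations, but they also make the distribution of the prompt depend on the query. A theory of RAG should say how much this dependence costs and how many examples are worth retrieving.

\citet{guo} posed these questions for in-context learning (ICL) of linear functions. They computed the loss of one layer of linear self-attention (LSA) and bounded it at the pretrained weight. Their bound stops improving as the number $n$ of retrieved examples grows, their best $n$ is $O(1)$, and their bounds diverge when retrieval distance grows with rank. These conclusions concern one weight matrix in one layer. They leave open whether other weights, more heads or more layers would remove the ceiling.

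We answer this question for the whole family of LSA networks. The main difficulty is the lower bound. A deep network is nonlinear in the labels, and its weights may grow with the prompt length. It can therefore amplify sampling fluctuations, and we cannot simply replace the prompt by its population limit. We handle this with a differential identity satisfied by every network, together with a norm comparison that is uniform over the weights.

We make the following contributions.
\begin{itemize}
\item We prove a bias--variance decomposition for every LSA network, and matching finite-sample upper and lower bounds on the best risk at each depth (Theorems~\ref{thm:bv} and~\ref{thm:main}). Covariances and noise levels may vary across examples.
\item We compute the ceiling exactly at every depth (Proposition~\ref{prop:ceiling}). It never vanishes, but it decays doubly exponentially in the depth.
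\item We find the optimal number of retrieved examples, with its leading constant (Proposition~\ref{prop:n}). A second layer raises it from $O(1)$ to order $m^{6/7}$, where $m$ is the number of ordinary examples.
\item We obtain the exact convergence rates in both non-uniform noise models of \citet{guo} (Corollaries~\ref{cor:dpn} and~\ref{cor:mix}).
\end{itemize}

\section{Related Work}

\paragraph{Theory of Retrieval-Augmented Generation}
The closest work is \citet{guo}, from which we take the retrieval model and the three noise regimes. Earlier, \citet{li} analyzed one attention layer with demonstrations correlated with the query. \citet{lad} show that, under distance-proportional noise, least squares converges at rate $1/n$ while a fixed LSA forward pass diverges. They ask whether trained attention can close this gap. Corollary~\ref{cor:dpn} answers this for population risk minimizers when retrieval is from the correct task. \citet{zhu} study nearest-neighbor classification with retrieval and prove an irreducible error caused by a change in the regression function. In our setting all examples share one regression function, and the ceiling comes from the architecture.

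\paragraph{Depth in In-context Learning}
The LSA model of ICL was developed by \citet{oswald}, \citet{ahn} and \citet{zhang}. Stacked layers can implement fast iterations for matrix inversion \citep{oswald,fu}, and our upper bounds use this idea. \citet{gatmiry} use polynomial degree to prove worst-case depth lower bounds over a range of covariances. \citet{barnfield} separate one LSA layer from deep cross-attention in a latent factor model. The degree bound $3^L$, and depth-optimal representations of polynomials in the Gram matrix, appear in \citet{lie}. Our Lemma~\ref{lem:rep} is a version of that fact, included for completeness. What we add is the optimal average risk at finite prompt length with noisy, query-dependent examples.

\paragraph{Orthogonal Polynomials}
Minimizing the norm of a polynomial with one prescribed value is a classical problem \citep{szego}. It also underlies average-case optimal methods for quadratic optimization \citep{pedregosa}. We use it to evaluate the ceiling.

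\section{Problem Setup}

\paragraph{Notations}
For a random vector $g$, let $\|g\|^2=\E[g^\top g]$ and $\|g\|_\Omega^2=\E[g^\top\Omega g]$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on the dimension $d$, the depth $L$ and the constant $M$ of Assumption~\ref{ass:reg}. In Sections~\ref{sec:unif} and~\ref{sec:nonunif} they depend on $d$, $L$ and the fixed parameters of the noise model. Throughout,
\[
N=m+n,\qquad K=\frac{3^L-1}{2}.
\]

\paragraph{Inference Data (with RAG)}
A prompt contains a query $x\in\mathbb R^d$ and $N$ labeled examples. Examples $1,\dots,n$ are retrieved, and the other $m$ are ordinary demonstrations. With $\mu_i=\mathbf 1\{i\le n\}$,
\[
x_i=\mu_ix+r_i,\qquad y_i=x_i^\top\beta+\epsilon_i,\qquad y_q=x^\top\beta+\epsilon_q .
\]
The tokens are $u_i=(x_i,y_i)$ and $u_q=(x,0)$. The Gram matrix of the context is
\[
\Gamma=\frac1N\sum_{i=1}^Nu_iu_i^\top=\begin{pmatrix}G&b\\ b^\top&c\end{pmatrix}.
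\]

\paragraph{Model Architecture}
A depth-$L$ LSA network embeds each token linearly as $z_j^0=W_Eu_j$, for $j\in\{1,\dots,N,q\}$. It then applies
\[
z_j^{l+1}=z_j^l+\frac1N\sum_{h}\sum_{i=1}^N W_V^{l,h}z_i^l\,\big((z_i^l)^\top W_{KQ}^{l,h}z_j^l\big),\qquad l=0,\dots,L-1,
\]
where $h$ runs over the heads, and outputs a linear function of $z_q^L$. Let $\cF_L$ be the set of these predictors, over all finite widths, head counts and weights. The predictor $x^\top W\sum_ix_iy_i$ of \citet{guo} belongs to $\cF_1$.

\paragraph{Training and Testing}
The population loss of $F$ is $\E(y_q-F)^2=\sigma^2+R(F)$, where $\sigma^2=\E\epsilon_q^2$. We study the excess risk and its optimum,
\[
R(F)=\E(x^\top\beta-F)^2,\qquad R_L=\inf_{F\in\cF_L}R(F).
\]
The weights in the infimum may depend on $m$, $n$ and the data distribution. A lower bound on $R_L$ therefore applies however the network was pretrained, with or without retrieval.

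\section{Theoretical Analysis: Sharp Generalization Bounds for RAG}

One pair of assumptions covers both uniform and non-uniform retrieval noise.

\begin{assumption}[Data]\label{ass:data}
The variables $x\sim\cN(0,\Sigma)$, $\beta\sim\cN(0,\Omega)$, $r_i\sim\cN(0,C_i)$, $\epsilon_q\sim\cN(0,\sigma^2)$ and $\epsilon_i$ are independent. Each $\epsilon_i$ is $\cN(0,\varsigma_i^2)$ given a possibly random scale $\varsigma_i$, and $\sigma_i^2=\E\varsigma_i^2$. Ordinary examples have $C_i=\Sigma$ and $\varsigma_i=\sigma$.
\end{assumption}

We call the data \emph{isotropic} if $\Sigma=\Omega=I$ and $C_i=\delta_i^2I$ for $i\le n$. This is the case treated by \citet{guo}. In general, define the average spread, the average noise and the strength of retrieval by
\[
\kappa=\frac1{Nd}\sum_{i=1}^N\tr C_i,\qquad \nu=\frac1N\sum_{i=1}^N\sigma_i^2,\qquad \theta=\frac{n}{N\kappa}.
\]

\begin{assumption}[Regular Retrieval Profile]\label{ass:reg}
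For a constant $M\ge1$:
\begin{enumerate}
\item The eigenvalues of $\Sigma$ and $\Omega$ lie in $[1/M,M]$, $\kappa\ge1/M$, and $0<\nu\le M\kappa$.
\item Every example has $C_i\preceq M\kappa I$ and $\varsigma_i^2\le M\nu$ almost surely.
\item At least $N/M$ examples have both $C_i\succeq\kappa I/M$ and $\sigma_i^2\ge\nu/M$.
\end{enumerate}
\end{assumption}

This rules out prompts dominated by a few examples. It allows $\kappa$ and $\nu$ to grow with $N$, and it allows $\nu$ to be arbitrarily small.

\begin{center}
\fbox{\parbox{0.92\linewidth}{\textbf{Overview of the Key Results}
\begin{itemize}
\item (\emph{Uniform Noise}) Retrieval creates a bias of exact order $(n/N)^{3^L-1}$. Width, heads and training cannot improve the exponent.
\item (\emph{Non-Uniform Noise}) When retrieval distance grows as a power of the rank, the optimal risk tends to zero at every depth, and we determine its rate.
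\end{itemize}}}
\end{center}

\paragraph{Roadmap}
Section~\ref{sec:general} states the general theorems and evaluates the ceiling. Section~\ref{sec:unif} treats uniform noise and the choice of $n$. Section~\ref{sec:nonunif} treats non-uniform noise. Complete proofs are in the appendices.

\subsection{General Retrieval Noise}\label{sec:general}

Retrieval adds a spike in the direction of the query to the mean of the Gram matrix:
\[
\bar A:=\E[G/\kappa\mid x]=B+\theta xx^\top,\qquad B=\frac1{N\kappa}\sum_{i=1}^NC_i .
\]
Two quantities govern the risk:
\begin{equation}\label{eq:def}
\Lambda_L=\min_{\deg v\le 2K-1}\|x-\bar Av(x)\|_\Omega^2,\qquad
\cV=\frac1{(N\kappa)^2}\sum_{i=1}^N\sigma_i^2\,\E\big(x_i^\top\bar A^{-1}x\big)^2 .
\end{equation}
The minimum is over polynomial maps $v:\mathbb R^d\to\mathbb R^d$. We call $\Lambda_L$ the \emph{ceiling}. The term $\cV$ is the variance of least squares with $G$ replaced by its conditional mean.

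Every $F\in\cF_L$ is a polynomial $f(x,G,b,c)$, by Lemma~\ref{lem:rep}. We define its bias by deleting the empirical correlation between inputs and noise:
\[
\bias(F)=\E\big(x^\top\beta-f(x,G,G\beta,\beta^\top G\beta+\eta)\big)^2,\qquad \eta=\frac1N\sum_{i=1}^N\epsilon_i^2 .
\]
For the predictor of \citet{guo}, this is their bias term averaged over $\beta$.

\begin{theorem}[Bias--Variance Decomposition at Every Depth]\label{thm:bv}
Under Assumptions~\ref{ass:data} and~\ref{ass:reg}, there is $N_0=N_0(d,L,M)$ such that, for $N\ge N_0$ and uniformly over $F\in\cF_L$,
\[
R(F)=\big(1+O(N^{-1/2})\big)\big(\bias(F)+\cV\big).
\]
\end{theorem}

The variance term is the same for all networks, so to this accuracy the weights act only through the bias. Optimizing the bias gives our main result.

\begin{theorem}[Sharp Finite-Sample Risk at Every Depth]\label{thm:main}
Under Assumptions~\ref{ass:data} and~\ref{ass:reg}, the following hold for every $L\ge1$ and all $m,n\ge0$ with $N\ge N_0(d,L,M)$.
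\begin{enumerate}
\item[(a)] We have $\Lambda_L\asymp\theta^{2K}$, $\cV\asymp\nu/(\kappa N)$, and
\[
R_L\asymp\underbrace{\theta^{\,3^L-1}}_{\text{retrieval bias}}+\underbrace{N^{-(3^L-1)/2}}_{\text{sampling bias}}+\underbrace{\frac{\nu}{\kappa N}}_{\text{variance}} .
\]
\item[(b)] $|R_L-\Lambda_L-\cV|\lesssim N^{-1/2}(\Lambda_L+\cV)+N^{-1}(\theta^2+N^{-1})^{K-1}$.
\item[(c)] If $L\ge2$ and $\nu\ge\kappa/M$, then $R_L=\big(1+O(N^{-1/2})\big)(\Lambda_L+\cV)$.
\end{enumerate}
\end{theorem}

We outline the lower bound. Write the error of a network as a polynomial in $x$, $\beta$ and the standardized fluctuations of $\Gamma$. Its $L^2$ norm is comparable to the size of its coefficients, however large the weights are. The network sees $\beta$ only through $\Gamma$, which imposes a differential identity on this polynomial and forces the variance term. The bias reduces to approximating $G^{-1}x$ by a polynomial, and such an approximation must fail wherever $Gx=0$. This happens at $G=0$, about $\sqrt N$ standard deviations from the mean. It also happens at $G=\kappa\bar A$ for \emph{complex} queries with $x^\top x=-1/\theta$. Evaluating the residual at these two points gives the two bias terms.

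For isotropic data the ceiling is explicit in all parameters.

\begin{proposition}[The Exact Ceiling]\label{prop:ceiling}
For isotropic data with $n\ge1$, let $a=1/\theta=(m+\sum_{i\le n}\delta_i^2)/n>0$. Then
\begin{equation}\label{eq:lag}
\Lambda_L=d\left[\sum_{k=0}^{K}\frac{\ell_k(a/2)^2}{\binom{k+d/2}{k}}\right]^{-1},
\qquad \ell_k(y)=\sum_{j=0}^k\binom{k+d/2}{k-j}\frac{y^j}{j!}.
\end{equation}
Moreover:
\begin{enumerate}
\item[(i)] $0<\Lambda_L\le d\big/\binom{K+1+d/2}{K}$, and the upper bound is the limit as $a\to0$.
\item[(ii)] As $\theta\to0$, $\Lambda_L=d\,c_K\theta^{2K}(1+O(\theta))$, where $c_K=4^KK!\prod_{j=1}^K(j+d/2)$.
\item[(iii)] For fixed $a$ and $d$, $\log(1/\Lambda_L)\sim2\sqrt{a\,3^L}$ as $L\to\infty$.
\end{enumerate}
\end{proposition}

The plateau of \citet{guo} is of order $d^2$ times the signal energy $\E\beta^\top\beta$. By (i), the optimal one-layer ceiling is at most $2/(d+4)$ times that energy. For $d=10$, the bounds on this ratio at depths $1$, $2$ and $3$ are $1/7$, $1/210$ and $1/27132$.

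Part (c) of Theorem~\ref{thm:main} excludes $L=1$, where the sampling bias is as large as the variance. For the one-layer predictor of \citet{guo}, a direct calculation gives the risk at all sample sizes. It extends their Theorem~1 to arbitrary covariances and noise levels.

\begin{proposition}[Exact One-Layer Loss]\label{prop:one}
Under Assumption~\ref{ass:data}, let $F_W=x^\top W\sum_ix_iy_i$. Put
\begin{gather*}
W_s=\tfrac12(W+W^\top),\quad H=W^\top\Sigma W,\quad D=I-W\textstyle\sum_{i\le N}C_i,\quad C_\rag=\sum_{i\le n}C_i,\\
t_1=\tr(W\Sigma),\qquad t_2=t_1^2+2\tr\big((W_s\Sigma)^2\big),\\
J_1=t_1\Sigma+2\Sigma W_s\Sigma,\qquad J_2=t_2\Sigma+4t_1\Sigma W_s\Sigma+8\Sigma W_s\Sigma W_s\Sigma .
\end{gather*}
Then $\E[(x^\top\beta-F_W)^2\mid\beta]=\beta^\top J\beta+\sum_{i\le N}\sigma_i^2\big(\mu_it_2+\tr(HC_i)\big)$, where
\begin{align*}
J={}&D^\top\Sigma D-2nD^\top J_1+n^2J_2+\sum_{i\le N}\big(\tr(HC_i)C_i+C_iHC_i\big)\\
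&+t_2C_\rag+2J_1WC_\rag+\tr(HC_\rag)\Sigma+2\Sigma WC_\rag W^\top\Sigma .
\end{align*}
For isotropic data, $\min_WR(F_W)=dQ/(P^2+Q)$, where $P=m+n(d+2)+\sum_{i\le n}\delta_i^2$ and
\[
Q=2(d+2)n^2+m(d+1+\sigma^2)+\sum_{i\le n}\big[(d+2)(d+3)\delta_i^2+(d+1)\delta_i^4+\sigma_i^2(d+2+\delta_i^2)\big].
\]
\end{proposition}

\subsection{Uniform Retrieval Noise}\label{sec:unif}

\begin{assumption}[Uniform Retrieval Noise]\label{ass:unif}
The data are isotropic, with $\delta_i=\delta$ and $\varsigma_i=\sigma_\rag$ for $i\le n$. The numbers $\delta,\sigma,\sigma_\rag$ are fixed and positive.
\end{assumption}

\begin{corollary}[Matching Generalization Bounds]\label{cor:unif}
Under Assumptions~\ref{ass:data} and~\ref{ass:unif}, for all $m,n\ge0$ with $m+n$ large enough,
\[
R_L\asymp\frac1{m+n}+\Big(\frac n{m+n}\Big)^{3^L-1}.
\]
One network, whose weights depend only on $d$ and $L$, attains this rate. For fixed $m$ and $n\to\infty$, $R_L$ converges to the value \eqref{eq:lag} at $a=\delta^2$.
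\end{corollary}

At $L=1$, no choice of weights improves the dependence on $(m,n)$ in Proposition~1 of \citet{guo}. At depths $2$ and $3$, their exponent $2$ improves to $8$ and $26$. By Proposition~\ref{prop:ceiling}(iii), the least depth that brings the limiting risk below $\varepsilon$ is $2\log_3\log(1/\varepsilon)+O(1)$ as $\varepsilon\to0$, for fixed $d$ and $\delta$.

The corollary also shows that retrieval cannot improve the order $1/m$ at any fixed depth. Its benefit is a second-order term, which Theorem~\ref{thm:main}(c) is accurate enough to find. Write $R_L(n)$ for the optimal risk at a given $m$.

\begin{proposition}[Optimal Number of RAG Examples]\label{prop:n}
Under Assumptions~\ref{ass:data} and~\ref{ass:unif}, let $L\ge2$ and $\sigma_\rag^2<2\sigma^2$. Put $\Delta=(2\sigma^2-\sigma_\rag^2)(d+2+\delta^2)$. For large $m$, $R_L(n)$ has a minimizer, and every minimizer $n^*$ satisfies, as $m\to\infty$,
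\[
n^*\sim\Big(\frac{\Delta}{2Kc_K}\Big)^{\frac1{3^L-2}}m^{1-\frac1{3^L-2}},\qquad
R_L(0)-R_L(n^*)\sim\Big(1-\frac1{2K}\Big)\frac{d\,\Delta\,n^*}{m^2}.
\]
\end{proposition}

For one layer, \citet{guo} found $n^*=O(1)$ and a gain of $O(m^{-2})$. Two layers give $n^*\asymp m^{6/7}$ and a gain of order $m^{-8/7}$.

\subsection{Non-Uniform Retrieval Noise}\label{sec:nonunif}

In this section Assumption~\ref{ass:data} holds with isotropic data and $\sigma>0$. Following \citet{guo}, we let $\delta_i^2=\gamma_2i^q$ with $\gamma_2>0$ and $q\ge0$. We take $m\le n$ and $n$ large enough.

\subsubsection{Distance-Proportional Noise (DPN)}

\begin{corollary}[Sharp Rate under DPN]\label{cor:dpn}
If $\varsigma_i^2=\gamma_1\sigma^2\delta_i^2$ for $i\le n$, with $\gamma_1>0$, then
\[
R_L\asymp n^{-\min\{1,\;q(3^L-1)\}}.
\]
If also $L\ge2$, $q>1/(3^L-1)$ and $m$ is fixed, then $R_L\sim\dfrac{(q+1)^2}{2q+1}\cdot\dfrac{d\gamma_1\sigma^2}{n}$.
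\end{corollary}

The divergence for $q>0$ found by \citet{guo} and \citet{lad} is thus a property of the fixed weights they study. Optimal LSA attains the least-squares rate $1/n$ if and only if $q\ge1/(3^L-1)$. Above this threshold and for $L\ge2$, it also attains the least-squares constant computed by \citet{lad}.

\subsubsection{Distance-Weighted Mixture Noise}

\begin{corollary}[Sharp Rate under Mixture Noise]\label{cor:mix}
For $i\le n$, let $\varsigma_i^2$ equal $c_s\sigma^2$ with probability $p_i$ and $c_l\sigma^2$ otherwise, where $0<c_s\le c_l$. For any probabilities $p_i$,
\[
R_L\asymp n^{-\min\{1+q,\;q(3^L-1),\;(3^L-1)/2\}}.
\]
\end{corollary}

Here distant examples carry a large signal and bounded noise, so rates faster than $1/n$ are possible. One layer never achieves them, while two layers do as soon as $q>1/8$. For $L\ge2$, each of the three terms in Theorem~\ref{thm:main}(a) dominates for some $q$.

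\section{Conclusion and Limitations}

We determined the optimal risk of linear self-attention with retrieved examples at every depth. The ceiling suggested by \citet{guo} holds for all weights, and its value is given by \eqref{eq:lag}. Depth controls both its size and the number of examples worth retrieving.

The constants and the threshold $N_0$ in Theorems~\ref{thm:bv} and~\ref{thm:main} are not explicit, so these theorems do not cover $d$ or $L$ growing with $N$. The upper bounds use width and head counts that grow with $d$ and $L$, and we do not analyze training dynamics. The lower bounds concern LSA with a linear embedding. They do not cover bias terms, positional encodings or softmax. This restriction matters: under uniform noise, the plain average of the retrieved labels lies outside $\cF_L$ and has excess risk $(d\delta^2+\sigma_\rag^2)/n$. We report no experiments.

\appendix
\section{Technical Preliminaries}

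\paragraph{Normalization}
Assumption~\ref{ass:reg} gives $M^{-2}I\preceq B\preceq MI$. Replace $x,r_i,\beta$ by $B^{-1/2}x$, $B^{-1/2}r_i$, $B^{1/2}\beta$, and absorb this change into $W_E$. The labels, the risks, the biases and the quantities $\kappa,\nu,\theta,\Lambda_L,\cV$ are unchanged. Assumption~\ref{ass:reg} still holds with $M^3$ in place of $M$. In proving Theorems~\ref{thm:bv} and~\ref{thm:main} we therefore take $B=I$.

\paragraph{Additional Notations}
Put
\[
\tau=N^{-1/2},\qquad \lambda=\sqrt{\nu/(\kappa N)},\qquad \phi=\theta+\tau .
\]
Assumption~\ref{ass:reg} gives $\phi\lesssim1$ and $\lambda\lesssim\tau$. Define a symmetric matrix $Z$, a vector $\zeta$ and a scalar $\omega$ by
\[
A:=G/\kappa=I+\theta xx^\top+\tau Z,\qquad \frac1N\sum_ix_i\epsilon_i=\kappa\lambda\zeta,\qquad \eta=\nu(1+\tau\omega).
\]
Then $\E[Z\mid x]=0$, $\cV=\lambda^2\|\zeta^\top\bar A^{-1}x\|^2$, and
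\begin{equation}\label{eq:sub}
G=\kappa A,\qquad b=\kappa(A\beta+\lambda\zeta),\qquad c=\kappa(\beta^\top A\beta+2\lambda\beta^\top\zeta)+\nu(1+\tau\omega).
\end{equation}
Let $Y=(x,\beta,Z,\zeta,\omega)$, listing $Z$ by its upper triangle. We also treat the coordinates of $Y$ as formal variables. For a scalar or vector polynomial $g$ in them, $|g|$ is the sum of the absolute values of all its coefficients, and $\|g\|$ means $\|g(Y)\|$. All polynomials below have degree bounded in terms of $K$. On such polynomials, differentiation, multiplication by $A$, and setting variables to zero are bounded operations for $|\cdot|$.

\begin{lemma}[Representation of LSA Networks]\label{lem:rep}
$\cF_L$ is the set of functions $x^\top p(\Gamma)$, where $p$ is a vector of polynomials of degree at most $K$ in the entries of $\Gamma$.
\end{lemma}

\begin{proof}
Let $K_l=(3^l-1)/2$, so $K_{l+1}=3K_l+1$. By induction $z_j^l=P_l(\Gamma)u_j$ for all tokens, where $P_0=W_E$ and
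\[
P_{l+1}=P_l+\sum_hW_V^{l,h}P_l\Gamma P_l^\top W_{KQ}^{l,h}P_l .
\]
Thus $\deg P_l\le K_l$. Since $u_q=(x,0)$, the output has the stated form.

Conversely, allocate one coordinate $(\pi,k)$ for each monomial $\pi$ of degree at most $K$ and each $k\le d+1$. We arrange that, after $l$ layers, this coordinate of token $j$ holds $\pi(\Gamma)u_{j,k}$ if $\deg\pi\le K_l$, and zero otherwise. The embedding does this for $l=0$. A monomial with $K_l<\deg\pi\le3K_l+1$ factors as $\pi_1\pi_2\pi_3\Gamma_{k'k''}$, with each $\pi_1,\pi_2,\pi_3$ of degree at most $K_l$. A head with value coordinate $(\pi_1,k')$, key coordinate $(\pi_2,k'')$ and query coordinate $(\pi_3,k)$ computes $\pi(\Gamma)u_{j,k}$ and writes it to $(\pi,k)$. After $L$ layers, the readout forms any linear combination of the $\pi(\Gamma)u_{q,k}$.
\end{proof}

\begin{lemma}[Uniform Norm Comparison]\label{lem:norm}
Every fixed moment of $Y$ is $O(1)$. For each $D_0$ there is $N_0(d,D_0,M)$ such that, for $N\ge N_0$, all polynomials $g$ of degree at most $D_0$ satisfy $\|g\|\asymp|g|$, with constants depending only on $d,D_0,M$.
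\end{lemma}

\begin{proof}
Let $\hat r_i=r_i/\sqrt\kappa$ and $\hat\epsilon_i=\epsilon_i/\sqrt\nu$. Their moments of each order are bounded, by Assumption~\ref{ass:reg}. Define
\begin{align*}
S=(Z',\zeta',\omega)&=\tau\sum_i\big(\hat r_i\hat r_i^\top-\E\hat r_i\hat r_i^\top,\ \hat r_i\hat\epsilon_i,\ \hat\epsilon_i^2-\E\hat\epsilon_i^2\big),\\
T=(T_1,T_2)&=\tau\kappa^{-1/2}\sum_i\mu_i(\hat r_i,\hat\epsilon_i).
\end{align*}
The pair $(S,T)$ is independent of $(x,\beta)$, and
\begin{equation}\label{eq:shear}
Z=Z'+xT_1^\top+T_1x^\top,\qquad \zeta=\zeta'+T_2x .
\end{equation}
As a normalized sum of independent centered vectors with bounded moments, $(S,T)$ has bounded moments. So does $Y$, and hence $\|g\|\lesssim|g|$.

The three blocks of $S$ are uncorrelated, because $\hat r_i$ and $\hat\epsilon_i$ are independent and centered. For each of the $N/M$ examples in Assumption~\ref{ass:reg}(3) and each symmetric matrix $H$,
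\[
\Var(\hat r_i^\top H\hat r_i)\ge\frac{2\tr(H^2)}{M^2},\qquad \Cov(\hat r_i\hat\epsilon_i)\succeq\frac I{M^2},\qquad \Var(\hat\epsilon_i^2)\ge\frac2{M^2}.
\]
Thus the least eigenvalue of $\Cov(S)$ is $\gtrsim1$. Also $\Cov(S,T)=0$, since negating all $(\hat r_i,\hat\epsilon_i)$ preserves their law, fixes $S$ and negates $T$.

It suffices to prove the lower bound for scalar $g$. If it fails, there is a sequence of models with $N\to\infty$ and polynomials $g_k$ with $|g_k|=1$ and $\|g_k\|\to0$. Pass to a subsequence along which $g_k\to g\ne0$ and $\Sigma$, $\Omega$ and the covariance matrix of $(S,T)$ converge. By Lyapunov's central limit theorem, $(x,\beta,S,T)$ converges in law to a Gaussian vector. Its four blocks are independent, and the first three are nondegenerate. For fixed $T$, the map $(x,\beta,S)\mapsto Y$ given by \eqref{eq:shear} is a bijection with Jacobian one. Hence the limit $Y_\infty$ of $Y$ has a density. But $\E g(Y_\infty)^2\le\liminf\|g_k\|^2=0$, which is impossible for a nonzero polynomial.
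\end{proof}

From now on $N\ge N_0$, and we pass between $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_\Omega$ whenever constant factors do not matter.

\begin{lemma}[Division]\label{lem:div}
A vector polynomial $w$ of bounded degree satisfies $|w|\lesssim|Aw|$ and $|w|\lesssim|\bar Aw|$.
\end{lemma}

\begin{proof}
If $\deg w\le D_0$, write $w=\sum_{k=0}^{D_0}(I-A)^kAw+(I-A)^{D_0+1}w$. The matrix $I-A$ has no constant term, so the last summand has only monomials of degree above $D_0$. Thus $w$ is a truncation of the first sum, whose norm is $\lesssim|Aw|$. The proof for $\bar A$ is the same.
\end{proof}

\section{Proofs for RAG}

We first solve an approximation problem without labels. We then reduce the risk of any network to it, and construct a matching network. The last two subsections treat the specific noise models.

\subsection{General Retrieval Noise}

\subsubsection{The Approximation Problem}

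Give the entries of $x$ weight one and the entries of $Z$ weight two. Let $\cQ$ be the space of polynomial maps $v(x,Z)\in\mathbb R^d$ of weighted degree at most $2K-1$, and put
\[
R^\circ=\min_{v\in\cQ}\|x-Av\|_\Omega^2 .
\]
The truncated Neumann series $v_0=\sum_{k<K}(I-A)^kx$ and $\bar v_0=\sum_{k<K}(I-\bar A)^kx$ lie in $\cQ$. They satisfy
\begin{equation}\label{eq:neumann}
x-Av_0=(I-A)^Kx,\qquad x-\bar A\bar v_0=(I-\bar A)^Kx,
\end{equation}
and these residuals have norms $O(\phi^K)$ and $O(\theta^K)$ respectively.

\begin{lemma}[Bias-Induced Error]\label{lem:bias}
We have $R^\circ\asymp\phi^{2K}$, $\Lambda_L\asymp\theta^{2K}$, and
$R^\circ\ge\Lambda_L-O(\tau\phi^{2K}+\tau^2\phi^{2K-2})$.
\end{lemma}

\begin{proof}
The two upper bounds follow from \eqref{eq:neumann}. For the lower bounds, take $v\in\cQ$ and let $g=x-Av$. Its weighted degree is at most $2K+1$, so its degree in $Z$ is at most $K$. Let $e_1$ be the first basis vector. We evaluate $g$ at two points.

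At $x=e_1$ and $Z=-(I+\theta e_1e_1^\top)/\tau$ we have $A=0$, so $g=e_1$. Hence $1\lesssim|g|\tau^{-K}$.

Next let $\theta>0$, and take $x=\sqrt{-1}\,\theta^{-1/2}e_1$ and $Z=0$. Then $A=I-e_1e_1^\top$, so the first coordinate of $g$ has modulus $\theta^{-1/2}$. Since $\theta\lesssim1$, this gives $\theta^{-1/2}\lesssim|g|\theta^{-(2K+1)/2}$.

Together these show $|g|\gtrsim\tau^K+\theta^K$, so $R^\circ\gtrsim\phi^{2K}$. The second evaluation, applied to $x-\bar Av(x)$, gives $\Lambda_L\gtrsim\theta^{2K}$.

For the last claim, let $v$ attain $R^\circ$, and put $g=x-Av$ and $w=v-v_0$. Since $Aw=(I-A)^Kx-g$, Lemma~\ref{lem:div} gives $|w|\lesssim\phi^K$. Write
\[
g=(I-A)^Kx-\bar Aw-\tau Zw
\]
and take conditional expectations given $x$. In the first term, the part linear in $Z$ has conditional mean zero. The parts of higher degree in $Z$ have norm $O(\tau^2\phi^{K-2})$, and are absent if $K=1$. By \eqref{eq:shear}, $Z$ is affine in $x$ with coefficients independent of $x$. Hence $\tilde w=\E[w\mid x]$ is a polynomial in $x$ of degree at most $2K-1$. We obtain, in $L^2$,
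\[
\E[g\mid x]=x-\bar A(\bar v_0+\tilde w)+O(\tau^2\phi^{K-2}+\tau\phi^K).
\]
Jensen's inequality gives $\sqrt{R^\circ}\ge\sqrt{\Lambda_L}-O(\tau^2\phi^{K-2}+\tau\phi^K)$. The claim follows because $\sqrt{\Lambda_L}\lesssim\phi^K$.
\end{proof}

\begin{lemma}[Variance-Induced Error]\label{lem:var}
We have $\cV\asymp\lambda^2$. If $v\in\cQ$ and $|x-Av|\lesssim\phi^K$, then
\[
\lambda^2\|\zeta^\top v\|^2=\cV+O\big(\tau(\lambda^2+\phi^{2K})\big).
\]
\end{lemma}

\begin{proof}
We have $\bar A^{-1}x=x/(1+\theta x^\top x)$ with $\theta\lesssim1$. The moment bounds give $\cV\lesssim\lambda^2$. By the proof of Lemma~\ref{lem:norm}, $\E[\zeta\zeta^\top\mid x]\succeq\Cov(\zeta')$, whose least eigenvalue is $\gtrsim1$. This gives $\cV\gtrsim\lambda^2$.

For the second claim, Lemma~\ref{lem:div} gives $|v|\lesssim1$. Also
\[
\bar A^{-1}x-v=\bar A^{-1}(x-Av+\tau Zv),\qquad 0\prec\bar A^{-1}\preceq I,
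\]
so this difference has $L^4$ norm $O(\phi^K+\tau)$. By Cauchy--Schwarz, $\lambda^2\|\zeta^\top v\|^2=\cV+O(\lambda^2\phi^K+\lambda^2\tau)$. Finally, $\lambda\lesssim\tau$ gives $\lambda^2\phi^K\lesssim\tau(\lambda^2+\phi^{2K})$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:bv}}

Let $F=f(x,G,b,c)\in\cF_L$. Substituting \eqref{eq:sub} makes $f$ and $h=x^\top\beta-f$ polynomials in $Y$. Put $h^\circ=h|_{\zeta=0}$. Then $R(F)=\|h\|^2$ and $\bias(F)=\|h^\circ\|^2$.

\paragraph{The differential identity}
Let $U=\nabla_bf+2\beta\,\partial_cf$. The chain rule gives
\begin{equation}\label{eq:chain}
\nabla_\beta f=\kappa AU+2\kappa\lambda\zeta\,\partial_cf,\qquad \nabla_\zeta f=\kappa\lambda U,\qquad \partial_\omega f=\nu\tau\,\partial_cf .
\end{equation}
Since $\kappa\lambda^2=\nu\tau^2$, we get $\lambda\nabla_\beta f=A\nabla_\zeta f+2\tau\zeta\,\partial_\omega f$. In terms of $h$, this is the polynomial identity
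\begin{equation}\label{eq:key}
A\nabla_\zeta h=-\lambda x+\lambda\nabla_\beta h-2\tau\zeta\,\partial_\omega h .
\end{equation}
Solving for $\lambda x$ and taking coefficient norms gives $\lambda\lesssim\|h\|$.

\paragraph{A lower bound on the bias}
By \eqref{eq:chain}, $\nabla_\beta h^\circ=x-\kappa AU|_{\zeta=0}$. By Lemma~\ref{lem:rep}, $\nabla_bf$ and $\partial_cf$ are linear in $x$ and have degree at most $K-1$ in $\Gamma$. Each entry of $\Gamma$ has weighted degree at most two in $(x,Z)$. So $U|_{\zeta=0}$ has weighted degree at most $2K-1$ in $(x,Z)$.

The variables $\beta$, $\omega$ and $(x,Z)$ are independent. Hence $v=\E[\kappa U|_{\zeta=0}\mid x,Z]$ belongs to $\cQ$, and Gaussian integration by parts gives
\[
\E[\Omega^{-1/2}\beta\,h^\circ\mid x,Z]=\Omega^{1/2}(x-Av).
\]
The coordinates of $\Omega^{-1/2}\beta$ are orthonormal. Bessel's inequality, applied conditionally on $(x,Z)$, yields
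\begin{equation}\label{eq:biaslb}
\bias(F)=\|h^\circ\|^2\ge\|x-Av\|_\Omega^2\ge R^\circ .
\end{equation}
Since $|h^\circ|\le|h|$, Lemma~\ref{lem:bias} now gives $\phi^K\lesssim\|h\|$.

\paragraph{The dependence on the noise}
By \eqref{eq:neumann} and \eqref{eq:key},
\[
A(\nabla_\zeta h+\lambda v_0)=-\lambda(I-A)^Kx+\lambda\nabla_\beta h-2\tau\zeta\,\partial_\omega h .
\]
The right side has norm $O(\tau\|h\|)$. By Lemma~\ref{lem:div}, so does $\nabla_\zeta h+\lambda v_0$. This is the $\zeta$-gradient of $h-h^\circ+\lambda\zeta^\top v_0$, a polynomial that vanishes at $\zeta=0$. The coefficient norm of such a polynomial is at most that of its $\zeta$-gradient. Therefore
\[
\|h-(h^\circ-\lambda\zeta^\top v_0)\|\lesssim\tau\|h\| .
\]
Negating all $\epsilon_i$ preserves the law of the data, fixes $(x,\beta,Z,\omega)$ and negates $\zeta$. So $h^\circ$ and $\zeta^\top v_0$ are orthogonal, and
\[
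(1+O(\tau))\|h\|^2=\|h^\circ\|^2+\lambda^2\|\zeta^\top v_0\|^2=\|h^\circ\|^2+\cV+O(\tau\|h\|^2).
\]
The last step uses Lemma~\ref{lem:var} and $\lambda+\phi^K\lesssim\|h\|$. Increasing $N_0$ if necessary and rearranging proves the theorem. \qed

\subsubsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Lower bound}
Theorem~\ref{thm:bv} and \eqref{eq:biaslb} give
\begin{equation}\label{eq:lower}
R_L\ge(1-O(\tau))(R^\circ+\cV).
\end{equation}

\paragraph{Upper bound}
Let $v^*$ attain $\Lambda_L$. We may take $v^*$ odd, because $\bar A$ is even in $x$ and odd and even functions of $x$ are orthogonal. Put $\bar w=v^*-\bar v_0$. Both $x-\bar Av^*$ and $x-\bar A\bar v_0$ have norm $O(\theta^K)$, so Lemma~\ref{lem:div} gives $|\bar w|\lesssim\theta^K$.

If $\theta=0$, set $w=\bar w=0$. Otherwise, each monomial of $\bar w$ has degree $2j+1$ with $j\le K-1$. Keep one of its factors, and group the rest into $j$ entries of $xx^\top$. Replace each of these by the corresponding entry of
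\[
(A-I)/\theta=xx^\top+(\tau/\theta)Z .
\]
Call the result $w$. Then $w|_{Z=0}=\bar w$, and the part of $w$ of degree $k$ in $Z$ has norm $O(\tau^k\theta^{K-k})$.

The map $v=v_0+w\in\cQ$ can be written as a polynomial that is linear in $x$ and has degree at most $K-1$ in the entries of $A=G/\kappa$. By Lemma~\ref{lem:rep}, $F=b^\top v/\kappa$ belongs to $\cF_L$. By \eqref{eq:sub}, its error is $\beta^\top g-\lambda\zeta^\top v$, where
\[
g=x-Av=(I-A)^Kx-Aw .
\]
Since $\beta$ is centered and independent of $(x,Z,\zeta)$, we have $R(F)=\|g\|_\Omega^2+\lambda^2\|\zeta^\top v\|^2$.

Split $g=\sum_{k=0}^Kg_k$ by degree in $Z$. Then $|g_k|\lesssim\tau^k\theta^{K-k}$, $g_0=x-\bar Av^*$, and $\E[g_1\mid x]=0$. Expanding the square gives $\|g\|_\Omega^2=\Lambda_L+O(\tau^2\phi^{2K-2})$. Also $|g|\lesssim\phi^K$, so Lemma~\ref{lem:var} applies, and
\begin{equation}\label{eq:upper}
R_L\le\Lambda_L+\cV+O\big(\tau^2\phi^{2K-2}+\tau(\lambda^2+\phi^{2K})\big).
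\end{equation}

\paragraph{Combining the bounds}
By Lemmas~\ref{lem:bias} and~\ref{lem:var}, the bounds \eqref{eq:lower} and \eqref{eq:upper} give $R_L\asymp\phi^{2K}+\lambda^2$. This proves (a). They also show that $|R_L-\Lambda_L-\cV|$ is bounded by the error term in \eqref{eq:upper}. Since
\[
\tau\phi^{2K}\lesssim\tau\theta^{2K}+\tau^{2K+1}\lesssim\tau\Lambda_L+\tau^2\phi^{2K-2},
\]
this proves (b). In (c) we have $K\ge4$ and $\lambda\asymp\tau$, so
\[
\tau^2\phi^{2K-2}\lesssim\tau^2\phi^K\le\tau(\tau^2+\phi^{2K})\lesssim\tau(\cV+\Lambda_L).
\]
Thus (c) follows from (b). \qed

\subsubsection{Proof of Proposition~\ref{prop:ceiling}}

The objective in \eqref{eq:def} is convex in $v$. It is invariant under $v(x)\mapsto O^\top v(Ox)$ for orthogonal $O$, so averaging over $O$ gives an equivariant minimizer. Its value at $x$ is fixed by all reflections that fix $x$, and hence is parallel to $x$. Restricting to a line shows that $v(x)=p(s)x$, where $s=x^\top x$ and $\deg p\le K-1$.

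The residual is $\rho(s)x$, with $\rho(s)=1-(1+\theta s)p(s)$. As $p$ varies, $\rho$ ranges over all polynomials of degree at most $K$ with $\rho(-a)=1$. Since $s\sim\chi_d^2$,
\[
\E[s\rho(s)^2]=d\,\E\rho(2y)^2,\qquad y\text{ with density proportional to }y^{d/2}e^{-y}\text{ on }(0,\infty).
\]
The Laguerre polynomials $\ell_k(-y)$ are orthogonal for this law, with squared norms $\binom{k+d/2}{k}$ \citep[Section~5.1]{szego}. Expand $\rho(2y)$ in this basis and apply Cauchy--Schwarz to the constraint at $y=-a/2$. Equality is attainable, which gives \eqref{eq:lag}.

For (i), $\ell_k$ is nondecreasing on $[0,\infty)$, $\ell_k(0)=\binom{k+d/2}k$, and $\sum_{k\le K}\binom{k+d/2}k=\binom{K+1+d/2}K$. For (ii), the sum in \eqref{eq:lag} is a polynomial in $a$ with leading term $a^{2K}/c_K$. For (iii), Perron's formula \citep[Theorem~8.22.3]{szego} gives $\log\ell_k(y)=2\sqrt{ky}+O(\log k)$ as $k\to\infty$, for fixed $y>0$ and $d$. The logarithm of the sum is therefore $\sqrt{8Ka}+O(\log K)\sim2\sqrt{a3^L}$. \qed

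\subsubsection{Proof of Proposition~\ref{prop:one}}

Let $u=W^\top x$ and $\psi=x^\top Wx$. Given $(x,\beta)$, $F_W$ is a sum of the independent terms $(u^\top x_i)y_i$. The conditional mean of $x^\top\beta-F_W$ is $x^\top D\beta-n\psi\,x^\top\beta$. The conditional variance of term $i$ is
\[
\mu_i\big(\psi\beta+(x^\top\beta)u\big)^\top C_i\big(\psi\beta+(x^\top\beta)u\big)+(u^\top C_iu)(\beta^\top C_i\beta)+(u^\top C_i\beta)^2+\sigma_i^2(\mu_i\psi^2+u^\top C_iu).
\]
We have $\E uu^\top=H$, $\E\psi=t_1$ and $\E\psi^2=t_2$. Gaussian integration by parts gives $\E[p(x)xx^\top]=(\E p)\Sigma+\Sigma(\E\nabla^2p)\Sigma$ for any polynomial $p$. Hence
\[
\E[\psi xx^\top]=J_1,\qquad \E[\psi^2xx^\top]=J_2,\qquad \E[(u^\top C_\rag u)xx^\top]=\tr(HC_\rag)\Sigma+2\Sigma WC_\rag W^\top\Sigma .
\]
Adding the squared mean to the variances and averaging over $x$ proves the first formula.

For isotropic data, $R(F_W)$ is convex in $W$ and invariant under orthogonal conjugation. It therefore has a minimizer $W=wI$. The first formula gives $R(F_{wI})=d[(1-wP)^2+w^2Q]$, whose minimum is $dQ/(P^2+Q)$. \qed

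\subsection{Uniform Retrieval Noise}

For isotropic data and $s\sim\chi^2_d$, the definition \eqref{eq:def} becomes
\begin{equation}\label{eq:V}
\cV=\E\,\frac{m\sigma^2s+\sum_{i\le n}\sigma_i^2(s^2+\delta_i^2s)}{\big(m+\sum_{i\le n}\delta_i^2+ns\big)^2}.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:unif}]
Here $\kappa$ lies between $1$ and $\delta^2$, and $\nu$ lies between $\sigma^2$ and $\sigma_\rag^2$. So Assumption~\ref{ass:reg} and $\nu\ge\kappa/M$ hold with one $M$ for all $(m,n)$. Also $\theta\asymp n/N$, and $1/\theta=\delta^2+m/n$ for $n\ge1$. The rate follows from Theorem~\ref{thm:main}(a). The limit follows from Theorem~\ref{thm:main}(b) and \eqref{eq:lag}.

For the single network, take $F=x^\top\sum_{k<K}(I-G)^kb$. The construction in Lemma~\ref{lem:rep} realizes it with weights depending only on $d$ and $L$. Its error is
\[
\beta^\top(I-G)^Kx-\kappa\lambda\zeta^\top\sum_{k<K}(I-G)^kx .
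\]
We have $I-G=(1-\kappa)I-\kappa\theta xx^\top-\kappa\tau Z$ and $1-\kappa=(1-\delta^2)n/N=O(\theta)$. The error therefore has norm $O(\phi^K+\lambda)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:n}]
Put $t=n/m$. By Corollary~\ref{cor:unif}, for large $m$ every $n$ with $R_L(n)\le R_L(0)$ has $t\lesssim m^{-1/(2K)}$. Hence a minimizer exists, and we may restrict attention to this range. On it, $\theta=t/(1+t\delta^2)$, and Proposition~\ref{prop:ceiling}(ii) gives $\Lambda_L=dc_Kt^{2K}(1+O(t))$. By \eqref{eq:V} and $\E[s(s+\delta^2)]=d(d+2+\delta^2)$,
\[
m\cV=\E\,\frac{s\big(\sigma^2+t\sigma_\rag^2(s+\delta^2)\big)}{\big(1+t(s+\delta^2)\big)^2}=d\sigma^2-d\Delta t+O(t^2).
\]
On this range $\Lambda_L+\cV\lesssim1/m$, so Theorem~\ref{thm:main}(c) gives $R_L(n)=\Lambda_L+\cV+O(m^{-3/2})$.

Set $t=z\,m^{-1/(2K-1)}$. Since $2K/(2K-1)\le8/7<3/2$, we obtain
\[
d^{-1}m^{\frac{2K}{2K-1}}\big(R_L(n)-R_L(0)\big)=(1+o(1))c_Kz^{2K}-(1+o(1))\Delta z+o(1),
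\]
where each $o(1)$ is uniform on the range. The minimizing values of $z$ are therefore bounded. The function $c_Kz^{2K}-\Delta z$ has a unique minimizer $z^*=(\Delta/(2Kc_K))^{1/(2K-1)}$ on $[0,\infty)$, with value $-(1-\frac1{2K})\Delta z^*$. The admissible values of $z$ form a grid whose spacing tends to zero and whose extent tends to infinity. So the minimizers converge to $z^*$, and the minimum converges to that value. Substituting $2K-1=3^L-2$ gives both claims.
\end{proof}

\subsection{Non-Uniform Retrieval Noise}

\begin{proof}[Proof of Corollaries~\ref{cor:dpn} and~\ref{cor:mix}]
Since $m\le n$, we have $N\asymp n$, $\kappa\asymp n^q$ and $\theta\asymp n^{-q}$. Under DPN $\nu\asymp n^q$, and under mixture noise $\nu\asymp1$. In both cases parts (1) and (2) of Assumption~\ref{ass:reg} hold with a constant $M$. The retrieved examples with $i\ge n/2$ verify part (3). Theorem~\ref{thm:main}(a) gives
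\[
R_L\asymp n^{-2Kq}+n^{-K}+
\begin{cases}n^{-1}&\text{under DPN},\\ n^{-1-q}&\text{under mixture noise}.\end{cases}
\]
These are the stated rates.

Under DPN with $L\ge2$ and $2Kq>1$, Theorem~\ref{thm:main}(c) applies and $\Lambda_L=o(1/n)$. For fixed $m$, dominated convergence in \eqref{eq:V} gives
\[
\cV\sim d\gamma_1\sigma^2\,\frac{\sum_{i\le n}\delta_i^4}{\big(\sum_{i\le n}\delta_i^2\big)^2}\sim\frac{(q+1)^2}{2q+1}\cdot\frac{d\gamma_1\sigma^2}n .\qedhere
\]
\end{proof}

\end{document}
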